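\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{center}
{\bf\Large When Is the Sample Fermat Distance Euclidean?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Classifiers induced by multidimensional scaling (MDS) replace the power-$\alpha$ Fermat distance between $n$ observations by Euclidean coordinates of high dimension. We ask for which $\alpha$ this can be done without error. On the complete graph it can be done at $\alpha=1$, and also in the ultrametric limit $\alpha=\infty$, which is approached as soon as $\alpha\gg\log n$. We show that the failure in between lasts much longer. For a random sample on a closed manifold of any dimension $d\geq2$, with high probability the sample Fermat distance is not Euclidean for any power between a fixed $\alpha_*>1$ and $n^{c}$, where $c=c(d)>0$. Conversely, it is exactly Euclidean for all $\alpha\geq n^{1/2}(\log n)^C$, whereas the general theory of finite metric spaces requires a power of order $n$. The power needed for exact MDS is therefore polynomial in the sample size. Both proofs go through continuum percolation and use no scaling hypothesis.
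\end{abstract}
\textbf{Key words}: continuum percolation; Euclidean distortion; metric learning; multidimensional scaling; negative type.

\section{Introduction}

The power-$\alpha$ Fermat distance between two observations is the smallest $\ell^\alpha$ norm of the step lengths of a path that joins them through the sample. It favors paths in dense regions, which makes it useful when unlabeled data are plentiful. Tan and Zang (2026) apply MDS with a large target dimension to this distance and train a linear classifier on the resulting coordinates. Their Section~3.3 motivates the method by stating that target dimension $n-2$ guarantees an isometric embedding.

However, that classical guarantee concerns dissimilarities that may first be transformed, for instance by adding a constant to their squares (Lingoes, 1971). It does not say whether the Fermat distance itself is Euclidean, and there are reasons to expect that it often is. On the complete graph with $\alpha=1$ it is the ambient distance. For large $\alpha$ it is within a factor $n^{1/\alpha}$ of the single linkage ultrametric, and finite ultrametrics are Euclidean. It is also the $\alpha$-th root of another metric, and taking roots makes a metric easier to embed.

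We determine how large $\alpha$ must be, up to the value of an exponent. Our results are as follows.
\begin{itemize}
\item With high probability the sample Fermat distance embeds isometrically in no Euclidean space, simultaneously for all $\alpha\in[\alpha_*,n^c]$. This holds for every closed manifold of dimension $d\geq 2$ and every positive Lipschitz density. In particular, no fixed power $\alpha>1$ gives exact MDS in large samples.

\item In that range every embedding has distortion at least $1+1/(1000\alpha)$. For $\alpha\geq3$ this gives the order of the logarithm of the distortion up to a factor $\log\log n$.

\item With high probability the distance is Euclidean for all $\alpha\geq n^{1/2}(\log n)^C$. The best earlier sufficient condition that we know is linear in $n$.
\end{itemize}

Section~\ref{sc_rel} reviews earlier work. Section~\ref{sc_low} gives the model and the lower bound, Section~\ref{sc_up} the upper bounds, and Section~\ref{sc_dis} some open problems. All proofs are in the Supplementary Material below.

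\subsection{Related Work}\label{sc_rel}

The Fermat distance originates in the Euclidean first-passage percolation of Howard and Newman (1997). Its limit for fixed $\alpha$ was found by Hwang et al.\ (2016) and Groisman et al.\ (2022). The choice of $\alpha$ is studied by Little et al.\ (2022) and Chazal et al.\ (2023), and Chu et al.\ (2020) identify the case $\alpha=2$ with a continuous nearest neighbor metric. We know of no result on which powers make the distance of a random sample Euclidean.

By the criterion of Schoenberg (1938), a metric is Euclidean exactly when its square is of negative type. Deza and Maehara (1990) proved that the $\alpha$-th root of every $n$-point metric is Euclidean once $\alpha\geq Cn$, and this order cannot be improved for general metrics. See Li and Weston (2010) and S\'anchez (2012) for the exponent of a given finite space, and Faver et al.\ (2014) for ultrametrics. That $K_{2,3}$ is not of negative type is classical (Deza and Laurent, 1997). Venet (2016) showed that no root of the geodesic distance of a cylinder is Euclidean. An obstruction of that kind passes to large samples for fixed $\alpha$, but it depends on the manifold and does not cover growing powers.

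In physics, large $\alpha$ is called strong disorder, and its connection with critical percolation is known from scaling arguments and simulations (Chen et al., 2006). We borrow three rigorous ideas from percolation. The first is a change of measure on an explored region, as in Dewan and Muirhead (2023). The second is the argument of Aizenman et al.\ (1987) that two clusters have few contacts; see Chatterjee and Sen (2017) for continuum two-arm bounds and Hutchcroft (2020) for bounds in terms of volume. The third is local modification to compare two kinds of pivotality, as in Aizenman and Grimmett (1991).

\section{Model and Lower Bound}\label{sc_low}

\subsection{Model and Data}

Let $\X=\{X_1,\ldots,X_n\}$ be the pooled sample, drawn i.i.d.\ from a law $\mu$ with density $f$ on a manifold $\M\subset\R^D$. Labels play no role. For an adjacency graph $G$ on $\X$ and $\alpha\geq1$, put
\[
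T_\alpha(x,y)=\min\sum_{i=1}^k\|z_i-z_{i-1}\|^\alpha,\qquad F_\alpha=T_\alpha^{1/\alpha},
\]
where the minimum is over paths $x=z_0,\ldots,z_k=y$ in $G$. Both $T_\alpha$ and $F_\alpha$ are metrics. The estimator of Tan and Zang (2026) is $F_\alpha$ multiplied by $n^{(\alpha-1)/(\alpha d)}$, a factor that does not affect our question.

\begin{defi}[Euclidean distortion]
For a metric $F$ on a finite set, $c_2(F)$ is the least $\beta$ for which there are points $Z_x$ in a Euclidean space of any dimension with $F(x,y)\leq\|Z_x-Z_y\|\leq\beta F(x,y)$ for all $x,y$. We call $F$ Euclidean if $c_2(F)=1$.
\end{defi}

Schoenberg's criterion states that $F$ is Euclidean if and only if
\begin{equation}\label{eq_sch}
\sum_{x,y}v_xv_yF(x,y)^2\leq0\quad\text{whenever}\quad\sum_xv_x=0 .
\end{equation}
Equivalently, the doubly centered matrix of classical MDS has no negative eigenvalue.

\subsection{Assumptions and Lower Bound}

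\begin{itemize}
\item[(A1)] (Manifold) $\M$ is a smooth, compact, connected submanifold without boundary, of dimension $d\geq2$.
\item[(A2)] (Density) $f$ is positive and Lipschitz.
\item[(A3)] (Graph) $G$ contains every pair at distance at most $r_1=(\log^2n/n)^{1/d}$.
\end{itemize}
The complete graph satisfies (A3). So does, with probability tending to one, the union of the minimum spanning tree and the $k$-nearest neighbor graph with $k\geq\log^3n$. This covers the choice $k=[n^{1/2}/2]$ of Tan and Zang (2026).

\begin{theo}\label{th_low}
Under Assumptions (A1) to (A3), there is $c>0$, depending only on $d$, such that for every $\alpha_*>1$ and all sufficiently large $n$,
\[
P\Big\{c_2(F_\alpha)\geq1+\frac1{1000\,\alpha}\ \text{ for all }\alpha\in[\alpha_*,n^c]\Big\}\geq1-e^{-\sqrt n}.
\]
\end{theo}

The proof is in Section~\ref{sc_A}. We find five clusters that are joined in the pattern of $K_{2,3}$ by six gaps of nearly equal cost. Each cluster carries about $1000\alpha$ isolated satellite points, and the satellites violate \eqref{eq_sch}. Prescribing all these points one by one has probability at most exponentially small in $\alpha$, so it cannot reach beyond $\alpha\approx\log n$. We instead work at the scale where large cheap clusters first have polynomially small probability. At that scale shortcuts are rare, long connections cost only a polynomial factor, and the satellites appear by themselves.

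\section{Upper Bounds}\label{sc_up}

We first note that the distortion in Theorem~\ref{th_low} is nearly the largest possible. This is a routine consequence of the random partitions of Bartal (1996).

\begin{prop}\label{pr_dist}
For every set of $n\geq2$ points, every connected $G$ and every $\alpha>2$, we have $c_2(F_\alpha)\leq(C\log n)^{1/\alpha}(1-2/\alpha)^{-1/2}$, where $C$ is an absolute constant.
\end{prop}

The proof is in Section~\ref{sc_B}. Thus, with high probability, $\alpha\log c_2(F_\alpha)$ lies between a positive constant and $C\log\log n$ throughout $3\leq\alpha\leq n^c$. The next theorem shows that this quantity drops to exactly zero long before $\alpha$ reaches $n$.

\begin{theo}\label{th_up}
Under Assumptions (A1) to (A3), there is $C>0$ such that for all sufficiently large $n$ and all $\bar\alpha\in[\sqrt n,n]$,
\[
P\{F_\alpha\text{ is Euclidean for all }\alpha\geq\bar\alpha\}\geq1-\frac{n(\log n)^C}{\bar\alpha^2}.
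\]
\end{theo}

The proof is in Section~\ref{sc_C}. It writes $F_\alpha^2$ as an integral over scales. At each scale only the edges whose lengths lie in a window of relative width $O(\log n/\alpha)$ matter. A window may contain nearly $\sqrt n$ edges. We show that, once all shorter edges are contracted, no two of their cycles share an edge. The path metric of such a graph is of negative type.

Let $\alpha_n$ be the infimum of those $\bar\alpha\geq1$ for which $F_\alpha$ is Euclidean whenever $\alpha\geq\bar\alpha$. The two theorems give
\[
n^{c}\leq\alpha_n\leq n^{1/2}(\log n)^{C}\quad\text{with probability tending to one.}
\]

\section{Discussion}\label{sc_dis}

No target dimension makes MDS exact for the Fermat distance unless the power grows polynomially with $n$. This corrects the embedding statement of Tan and Zang (2026), but it does not affect their risk bounds, which concern nearest neighbor classifiers. Theorem~\ref{th_low} is asymptotic, and its proof gives a very small exponent $c$.

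We have not determined the exponent of $\alpha_n$, nor shown that the Euclidean powers $\alpha>1$ form an interval. For a uniform density we conjecture that $\alpha_n$ is, up to a factor $n^{o(1)}$, the reciprocal of the relative width of the critical window of continuum percolation. With the predicted correlation length exponent $\nu=4/3$, this would give $\alpha_n=n^{1/(2\nu)+o(1)}=n^{3/8+o(1)}$ on surfaces.

\appendix
\section*{Supplementary Material}

The constants $c,C>0$ may change from line to line. Balls $B(x,r)$ are closed, and $B_r=B(0,r)$. An \emph{$r$-cluster} of a point set is a component of the graph that joins points at distance at most $r$. We use the Mecke formula and the Harris--FKG inequality for Poisson processes (Last and Penrose, 2018). Other notation introduced in a section is local to it.

\section{Proof of Theorem~\ref{th_low}}\label{sc_A}

\subsection{Obstructions}

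Let $\omega\subset\R^d$ be locally finite. For arbitrary $x,y\in\R^d$, a \emph{chain in $\omega$} from $x$ to $y$ is a sequence $x=z_0,\ldots,z_k=y$ with $z_1,\ldots,z_{k-1}\in\omega$. Its \emph{cost} is $\sum_i|z_i-z_{i-1}|^\alpha$. Let $T_\omega$ denote the infimal cost between two points or two sets. The triangle inequality holds for $T_\omega$ when the middle point belongs to $\omega$. By Minkowski's inequality,
\begin{equation}\label{eq_move}
\text{moving an endpoint by $\eta$ changes $(\text{cost})^{1/\alpha}$ by at most $\eta$.}
\end{equation}
Let $d_K$ be the graph distance on $K_{2,3}$, and put $m=\lceil1000\alpha\rceil$.

\begin{defi}[Obstruction]
An obstruction of radius $\Lambda$ in $\omega$ consists of five disjoint $m$-point sets $L_a\subset\omega$, indexed by the vertices of $K_{2,3}$, such that for all distinct $x\in L_a$ and $y\in L_b$,
\[
|T_\omega(x,y)-4-d_K(a,b)|\leq0.02,\qquad T_\omega(x,B_\Lambda^c)\geq7 .
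\]
\end{defi}
By the second condition, the existence of an obstruction depends only on $\omega\cap B_\Lambda$.

\begin{lem}\label{lm_obs}
On the points of an obstruction, $\log c_2(T_\omega^{1/\alpha})\geq0.003/\alpha$.
\end{lem}
\begin{proof}
For $x\in L_a$, let $v_x=3/m$ if $a$ has degree three and $v_x=-2/m$ otherwise. These weights sum to zero. The sums of $v_xv_y$ over ordered pairs of distinct points with $d_K=0,1,2$ are $30(1-1/m)$, $-72$ and $42$. Put $s=2/\alpha$ and apply \eqref{eq_sch} to an embedding of distortion $\beta$:
\[
72\beta^2\,5.02^s\geq(1-1/m)(30\cdot3.98^s+42\cdot5.98^s)\geq72(1-1/m)\,5.04^s .
\]
The last step uses the inequality of arithmetic and geometric means and $3.98^{5/12}5.98^{7/12}>5.04$. Since $\log(5.04/5.02)>0.0039$, the claim follows.
\end{proof}

Write $P_\lambda$ for the law of a Poisson process $\omega$ of intensity $\lambda$ on $\R^d$.

\begin{prop}\label{pr_obs}
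There is $\kappa=\kappa(d)$ with the following property. For each $\alpha_*>1$ there is $C_*$ such that, for every $\alpha\geq\alpha_*$, some $\lambda\in[1/C_*,C_*]$ and $\Lambda\in[1,C_*\alpha^3]$ satisfy
\[
P_\lambda(\omega\text{ has an obstruction of radius }\Lambda)\geq\alpha^{-\kappa}/C_* .
\]
\end{prop}

\subsection{Choice of the Intensity}

In this subsection $\alpha$ is large and $V=\lceil\alpha^2\log\alpha\rceil$. Constants, including the lower bound on $\alpha$, may depend on $d$ and on a fixed $\eps\in(0,1)$.

Tile $\R^d$ by closed cubes of side $10$, with $Q_1$ centered at $0$. A chain \emph{reaches} a cube if it ends in it. We explore the cubes one at a time. Given $Q_1,\ldots,Q_j$, put $\omega_j=\omega\cap(Q_1\cup\cdots\cup Q_j)$. Let $Q_{j+1}$ be the unexplored cube $Q$ that minimizes $T_{\omega_j}(0,Q)$, with ties broken by a fixed order, and let $t_{j+1}$ be this minimum. Set $t_1=0$.

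A chain can be stopped at its first vertex in an unexplored cube. Hence $t_{j+1}$ is the least cost of a chain in $\omega$ from $0$ to a cube other than $Q_1,\ldots,Q_j$. So $t_j$ is nondecreasing, and $t_j\leq t$ exactly when chains from $0$ of cost at most $t$ reach at least $j$ cubes.

Each cube is chosen before its content is seen, so the translated contents of $Q_1,Q_2,\ldots$ are i.i.d. If an event $E$ is determined by the first $V$ contents, the Cauchy--Schwarz inequality for the likelihood ratio gives
\begin{equation}\label{eq_cm}
P_\lambda(E)^2\leq P_{\lambda'}(E)\exp\{10^dV(\lambda-\lambda')^2/\lambda'\}.
\end{equation}

\begin{lem}\label{lm_scale}
There are $0<\lambda_0<\lambda_1$, depending only on $d$, such that for large $\alpha$ some $\lambda\in[\lambda_0,\lambda_1]$ and $R\in[1,CV]$ have the following properties under $P_\lambda$.
\begin{itemize}
\item[(i)] With probability at least $1-2\alpha^{-4d}$, every chain from $0$ of cost at most $30$ ends in $B_R$.
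\item[(ii)] For each $z\in B_{R/2}$, with probability at least $\alpha^{-C}$ a chain in $\omega\cap B_{|z|}$ of cost at most $\eps$ joins $0$ to $z$.
\item[(iii)] With probability at least $\alpha^{-C}$, chains in $\omega\cap B_R$ from $0$ of cost at most $\eps$ reach at least $c_1V$ cubes, where $c_1=c_1(d)>0$.
\end{itemize}
\end{lem}
\begin{proof}
Let $E=\{t_V\leq30\}$ and $p=\alpha^{-4d}$. A chain of cost at most $30$ has steps of length at most $2$. So on $E$ the $2$-cluster of $0$ in $\omega\cup\{0\}$ has at least $cV$ points. For small $\lambda_0$, comparison with a subcritical branching process gives $P_{\lambda_0}(E)\leq e^{-cV}<p$.

Since $d\geq2$, for large $\lambda_1$ the $\frac12$-cluster of $0$ is unbounded with positive probability (Meester and Roy, 1996). In that cluster take a path with the fewest steps to a very distant point. Its nonconsecutive vertices are more than $\frac12$ apart, so its first $CV$ steps visit $V$ cubes, at cost at most $CV2^{-\alpha}\leq30$. Thus $P_{\lambda_1}(E)\geq c>p$. By continuity we can choose $\lambda\in[\lambda_0,\lambda_1]$ with $P_\lambda(E)=p$.

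Let $\rho$ be the largest $|z|$ such that a chain in $\omega_V$ of cost at most $30$ joins $0$ to $z$. Then $1\leq\rho\leq CV$. Choose a quantile $R$ with
\[
P_\lambda(\rho>R)\leq p/2\leq P_\lambda(\rho\geq R).
\]
Outside $E$, every chain from $0$ of cost at most $30$ is a chain in $\omega_V$. This proves (i).

The events $E_1=\{\rho\geq R\}$ and $E_2=E\cap\{\rho\leq R\}$ have probability at least $p/2$ and are determined by the first $V$ contents. Put $\theta=(\eps/100)^{1/\alpha}\in[\frac12,1]$ and $\lambda'=\lambda\theta^d$. Then $|\lambda-\lambda'|\leq C/\alpha$, so \eqref{eq_cm} gives $P_{\lambda'}(E_i)\geq\alpha^{-C}$. Scaling by $\theta$ maps $P_{\lambda'}$ to $P_\lambda$ and turns cost $30$ into cost $0.3\eps$. The image of $E_2$ gives (iii), because each cube meets a bounded number of scaled cubes.

On the image of $E_1$, a chain of cost at most $0.3\eps$ gets to distance $R/2\geq|z|$. Cut it where it first crosses the sphere $\partial B_{|z|}$, and move its endpoint to an $\alpha^{-2}$-net of that sphere. By \eqref{eq_move} the cost stays below $\eps$. The net has at most $\alpha^C$ points, and by rotation invariance the probability in (ii) is the same for all points of the sphere. A union bound gives (ii).
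\end{proof}

For $o\in\R^d$, let $S(o)$ be the set of points of $\omega$ joined to $o$ by a chain of cost at most $\eps$. A \emph{leaf} of $S=S(o)$ is a point $x\in\omega$ such that
\[
2\leq\dist(x,S)^\alpha\leq2+\eps\qquad\text{and}\qquad\omega\cap B(x,2)\subset S\cup\{x\}.
\]

\begin{lem}\label{lm_leaf}
Let $\lambda\in[\lambda_0,\lambda_1]$ and let $\alpha$ be large. The following event has probability at most $e^{-\alpha}$: the set $S=S(0)$ is finite, chains from $0$ of cost at most $\eps$ reach at least $c_1V$ cubes, and $S$ has fewer than $m$ leaves.
\end{lem}
\begin{proof}
The explored contents are i.i.d. So, except with probability $e^{-cV}$, at least $cV$ of the first $\lfloor c_1V\rfloor$ cubes have no point within distance $4$ of their center. On the event in the lemma, all these cubes are within distance $1$ of $S\cup\{0\}$. Put $C_0=5\sqrt d+1$. After thinning, we obtain $cV$ centers $w$ such that $4\leq\dist(w,S)\leq C_0$ and the balls $B(w,C_0+3)$ are disjoint from each other and from $B_1$. The existence of such centers is a property of $S$ alone.

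Condition on a finite value of $S$ with this property. A finite set $s\subset\omega$ equals $S(0)$ exactly when $Z_s=\{z:T_s(0,z)\leq\eps\}$ satisfies $\omega\cap Z_s=s$. By the Mecke formula, $\omega\setminus S$ is therefore conditionally Poisson on the complement of $Z_S$. Note that $Z_S$ lies within distance $1$ of $S\cup\{0\}$.

For each $w$, consider the cylinder of radius $\frac12$ around the segment from $w$ to its nearest point in $S$. Along each segment of the cylinder parallel to the axis, the $1$-Lipschitz function $\dist(\cdot,S)$ goes from at least $3.5$ to at most $0.5$. Hence the part of the cylinder where $2\leq\dist(\cdot,S)^\alpha\leq2+\eps$ has volume at least $c/\alpha$. It is disjoint from $Z_S$.

With probability at least $c/\alpha$, the process $\omega\setminus S$ has exactly one point in $B(w,C_0+3)$, and that point lies in this part of the cylinder. It is then a leaf. These events are independent for different $w$, and their expected number is at least $c\alpha\log\alpha$. A Chernoff bound completes the proof.
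\end{proof}

\subsection{Proof of Proposition~\ref{pr_obs}}

Draw $K_{2,3}$ with straight edges in a coordinate plane of $\R^d$. Place its vertices $o_a$ at $(0,\pm\ell)$ for one side and at $(-\ell,0),(0,0),(\ell,0)$ for the other. Removing an open segment centered at the midpoint of each edge leaves five \emph{stars}, made of twelve \emph{arms}. Two arms that belong to different stars and to different edges are at distance more than $\ell/3$.

First let $\alpha$ be large. Take $\lambda$ and $R$ from Lemma~\ref{lm_scale}, with $\eps$ a small absolute constant chosen in Step~3. Put $\ell=100R$ and $\Lambda=200R$.

\medskip\noindent\emph{Step 1: tuning the six gaps.}
Call $\omega$ \emph{slow} if every chain of cost at most $10$ that starts in $B_\Lambda$ ends within distance $2R$ of its start. Moving the start to a $1/\alpha$-net of $B_\Lambda$ raises the cost to at most $10e<30$. By Lemma~\ref{lm_scale}(i), $\omega$ is slow with probability at least $1-(CV\alpha)^d\alpha^{-4d}\geq\frac12$.

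Remove a segment of length $2s_e$ from each edge $e$, where $s_e\in[R,3R]$. A \emph{tube} is the closed $R$-neighborhood of an arm. Let $g_e(s_e)$ be the value of $T_\omega^{1/\alpha}$ between the two tubes of $e$. By \eqref{eq_move}, $g_e$ is $2$-Lipschitz. We have $g_e(R)=0$, since the tubes then touch, and $g_e(3R)>1$ if $\omega$ is slow. So for slow $\omega$, a fixed grid of mesh $\alpha^{-2}$ contains for each $e$ a value with $|g_e(s_e)-1|\leq2\alpha^{-2}$.

By the pigeonhole principle there is a \emph{deterministic} vector $(s_e)$ such that, with probability at least $\frac12(3R\alpha^2)^{-6}$, the process is slow and $|g_e(s_e)^\alpha-1|\leq\eps$ for all six edges. Fix this vector. Let $W_a$ be the union of the tubes of star $a$. These five regions are disjoint, because necessarily $s_e>R$. Put $W=\bigcup_aW_a$ and $\omega'=\omega\setminus W$.

If $\omega$ is slow, a chain of cost at most $10$ from $W_a$ to $W_b$, $a\neq b$, joins the two tubes of an edge $ab$ and visits no third region. Its part from the last visit to $W_a$ to the next visit to $W_b$ is a chain in $\omega'$. Hence the event
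\[
\mathcal O=\{\omega'\text{ is slow, and }|T_{\omega'}(W_a,W_b)-1|\leq\eps\text{ for all adjacent }a,b\}
\]
has probability at least $\alpha^{-C}$. It depends only on $\omega'$. Splitting a chain at its visits to $W$ shows that on $\mathcal O$, whatever $\omega\cap W$ may be,
\begin{equation}\label{eq_lowW}
T_\omega(W_a,W_b)\geq(1-\eps)d_K(a,b),\qquad T_\omega(W,B_\Lambda^c)\geq10 .
\end{equation}

\medskip\noindent\emph{Step 2: wiring the five regions.}
Condition on $\omega'\in\mathcal O$. For each edge $ab$, choose a chain in $\omega'$ from $W_a$ to $W_b$ of cost at most $1+2\eps$. For each of the twelve endpoints $z\in W_a$, choose points $z=z_0,z_1,\ldots,z_k=o_a$ as follows: go to the nearest point of the star in two equal steps, and then follow the star in steps of length at most $R/2$. We can take $k\leq150$. Each ball $B(z_i,|z_i-z_{i-1}|)$ lies in $W_a$ and has radius at most $R/2$. We require that
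\begin{itemize}
\item within each of these balls, a chain of cost at most $\eps$ joins $z_i$ to $z_{i-1}$;
\item $\omega\cap W_a$ has a point within distance $\alpha^{-2}$ of each $z_i$;
\item the event of Lemma~\ref{lm_scale}(iii), translated to $o_a$, holds for each $a$.
\end{itemize}
These are boundedly many increasing events of the Poisson process $\omega\cap W$, each of probability at least $\alpha^{-C}$. By the Harris--FKG inequality they hold together with conditional probability at least $\alpha^{-C}$.

When they hold, replace each $z_i$ by the nearby point of $\omega$, using \eqref{eq_move}, and concatenate the chains. Let $o_a'\in\omega\cap W_a$ be the point near $o_a$, and let $S_a=S(o_a)$. We have $T_\omega(o_a',x)\leq2\eps$ for $x\in S_a$. Together with \eqref{eq_lowW}, this gives an absolute constant $C_1$ such that
\begin{equation}\label{eq_S}
|T_\omega(x,y)-d_K(a,b)|\leq C_1\eps\qquad\text{for all }x\in S_a,\ y\in S_b .
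\end{equation}

\medskip\noindent\emph{Step 3: the leaves.}
Fix $\eps$ with $(C_1+2)\eps\leq0.02$. By \eqref{eq_lowW} each $S_a$ is finite. By Lemma~\ref{lm_leaf}, with probability at least $\alpha^{-C}-5e^{-\alpha}$ the events of Steps 1 and 2 hold and each $S_a$ has a set $L_a$ of $m$ leaves.

A step from $x\in L_a$ to another point of $\omega$ either lands in $S_a$ and costs at least $2$, or costs at least $2^\alpha>10$. By \eqref{eq_S} the sets $S_b$ are disjoint and have $T_\omega$-diameter less than $2$, and each has more than one point. So no leaf belongs to any $S_b$, and the sets $L_a$ are disjoint.

It follows that a chain without repetitions and of cost at most $10$ between distinct $x\in L_a$ and $y\in L_b$ begins with a step into $S_a$ and ends with a different step out of $S_b$. Conversely, these two steps can be made at cost at most $2+\eps$ each. Hence $|T_\omega(x,y)-4-d_K(a,b)|\leq(C_1+2)\eps$. Also,
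\[
T_\omega(x,B_\Lambda^c)\geq T_\omega(o_a',B_\Lambda^c)-T_\omega(o_a',x)\geq10-(2+3\eps)\geq7 .
\]
This is an obstruction, and the proposition is proved for $\alpha\geq\alpha_0(d)$.

\medskip\noindent\emph{Step 4: bounded powers.}
For $\alpha\in[\alpha_*,\alpha_0]$, take $\ell=100m$ and $\Lambda=2\ell$, and remove a segment of length $1$ from each edge. For each star, choose $m$ points at distance $2^{1/\alpha}$ from it, so that all chosen points are at distance at least $10$ from each other and from the other stars. Then fill each star with finely spaced points, including its center, its ends and the nearest points to the chosen ones.

Since $\alpha\geq\alpha_*>1$, a bounded number of points makes the cost of traversing each star less than $10^{-3}$. The chosen points then form an obstruction, with error $0.01$ in place of $0.02$. It persists if every point is moved by less than a small constant depending on $\alpha_*$ and $\alpha_0$. Under $P_1$, the set $\omega\cap B_\Lambda$ is such a perturbation with probability bounded below. \qed

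\subsection{Transfer to the Manifold}

Fix $\alpha\in[\alpha_*,n^c]$, with $\lambda$ and $\Lambda$ from Proposition~\ref{pr_obs}. Replace the sample for now by a Poisson process of intensity $n\mu$. For $q\in\M$, put $h=\{\lambda/(nf(q))\}^{1/d}$ and use the chart $\phi(z)=\exp_q(hz)$ on $B_{\Lambda+10}$. Let $\eta=\Lambda n^{-1/d}$.

The chart multiplies distances by $h\{1+O(\eta)\}$, and the preimage $\omega$ of the process has intensity $\lambda\{1+O(\eta)\}$. So the law of $\omega$ is within $O(\Lambda^d\eta)$, in total variation, of the restriction of $P_\lambda$. Choose $c=c(d)$ so small that, uniformly in $\alpha\leq n^c$,
\[
\Lambda^d\eta=o(\alpha^{-\kappa}),\qquad\eta=o(1/\alpha),\qquad\Lambda^d\alpha^\kappa=O(n^{1/5}).
\]
There are at least $n/(C\Lambda^d)$ disjoint charts, and they contain obstructions independently. Hence the probability that none contains one is at most $\exp(-n^{4/5}/C)$. Conditioning on a total of $n$ points restores the i.i.d.\ sample and multiplies this bound by at most $e\sqrt n$.

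Suppose a chart contains an obstruction. Optimal chains between its points stay in $B_\Lambda$ and have steps of length at most $7$, so their images are paths of $G$ by (A3). Now take a path of $G$ from one of these points, stopped when it first leaves $\phi(B_\Lambda)$. It either stays in the chart or ends with a step longer than $9h$. In both cases its $\ell^\alpha$ length is at least $\{1-O(\eta)\}7^{1/\alpha}h$. Thus $F_\alpha=\{1+O(\eta)\}hT_\omega^{1/\alpha}$ on the obstruction, and Lemma~\ref{lm_obs} gives $\log c_2(F_\alpha)\geq0.002/\alpha$.

Apply this to at most $n+1$ powers whose reciprocals form a $1/n$-net of $[n^{-c},1/\alpha_*]$. Optimal paths have fewer than $n$ steps, so H\"older's inequality gives $|\log(F_\alpha/F_{\alpha'})|\leq|1/\alpha-1/\alpha'|\log n$ for every pair of distinct points. Hence, with probability at least $1-e^{-\sqrt n}$, we have $\log c_2(F_\alpha)\geq0.001/\alpha$ on the whole interval. \qed

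\section{Proof of Proposition~\ref{pr_dist}}\label{sc_B}

Bartal (1996) shows the following for any $n$-point metric $T$ and any $t>0$. There is a random partition into sets of diameter at most $t$ that separates $x$ and $y$ with probability $p_t(x,y)\leq bT(x,y)/t$, where $b=C\log n$. Each $p_t$ is a squared Euclidean distance, and $p_t(x,y)=1$ for $t<T(x,y)$. Take $T=T_\alpha$ and $s=2/\alpha$. Then $\int_0^\infty p_t\,st^{s-1}\,dt$ is a squared Euclidean distance that lies between $T^s$ and $(bT)^s/(1-s)$. \qed

\section{Proof of Theorem~\ref{th_up}}\label{sc_C}

\subsection{Preliminaries}

We write $a\lesssim b$ for $a\leq(\log n)^Cb$. An event is \emph{overwhelming} if its complement has probability $O(n^{-k})$ for every $k$, uniformly in the parameters. Balls and neighborhoods are now subsets of $\M$, defined by the ambient distance.

At scales $r\leq10r_1$, ambient and geodesic distances agree up to a factor $1+o(1)$, and $\mu\{B(y,r)\}\asymp r^d$. In polar coordinates about $y$ we have $\mu(dz)=\int\sigma_{y,r}(dz)\,dr$. Here $\sigma_{y,r}$ is comparable to $(d-1)$-dimensional Hausdorff measure on $\{z:\|z-y\|=r\}$ and has mass of order $r^{d-1}$. Almost surely, all interpoint distances up to $r_1$ are distinct.

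Let $r_0=(n\log n)^{-1/d}$, so that $1\lesssim nr^d\lesssim1$ on $[r_0,r_1]$. Call a sample \emph{regular} if
\begin{itemize}
\item[(R1)] every ball of radius $10r_1$ contains at most $C\log^2n$ points;
\item[(R2)] the sample is a single $(r_1/2)$-cluster;
\item[(R3)] every $r_0$-cluster has at most $\log n$ points.
\end{itemize}
Regularity is overwhelming for sample sizes in $[n/2,2n]$. Indeed, (R1) and (R2) follow from Chernoff bounds on a cover of $\M$ by balls of radius $r_1/10$. For (R3), the expected number of trees on $k=\lceil\log n\rceil$ points with edges of length at most $r_0$ is at most $n(C/\log n)^{k-1}$.

We also use a packing fact. Points of different $r$-clusters are more than $r$ apart, so a ball of radius $3r$ meets at most $C$ such clusters.

\subsection{Contacts between Clusters}

\begin{lem}\label{lm_akn}
For each $r\in[r_0,r_1]$ and a sample of size $n-3$, it is overwhelming that all distinct $r$-clusters $A,S$ satisfy
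\[
\#\{a\in A:\dist(a,S)\leq2r\}\lesssim|A|^{1/2}.
\]
\end{lem}
\begin{proof}
Let $N(A)$ denote the closed $r$-neighborhood of $A$. Consider a Poisson process of intensity $\nu\leq n\mu$ with an added point $o$, and let $A$ be the cluster of $o$. By the Mecke formula, on $j$-point sets that are connected together with $o$, the law of $A\setminus\{o\}$ is $e^{-\nu(N(A))}\nu^{\otimes j}/j!$.

For a measurable set $Z$, put $U=|(A\setminus\{o\})\cap Z|$ and $Y=\nu\{N(A)\cap Z\}$. If $\nu$ is multiplied by $e^\theta$ on $Z$, the law above still has mass one. This says that $E\exp\{\theta U-(e^\theta-1)Y\}=1$. On $\{|A|=k\}$ we have $Y\leq Ck\log^2n$. Take $\theta=\pm k^{-1/2}$, use $e^\theta-1\leq\theta+\theta^2$ and Markov's inequality, and sum over $k\leq n$. Except with probability $2ne^{-\log^2n}$,
\begin{equation}\label{eq_conc}
|A|>n\quad\text{or}\quad\big|\,|A\cap Z|-\nu\{N(A)\cap Z\}\big|\leq C|A|^{1/2}\log^2n .
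\end{equation}

Now let $\nu=(n-3)\mu$. Conditioning on the number of points and taking a union bound over pairs by the Mecke formula cost only polynomial factors. So it suffices to treat the clusters $A$ and $S$ of two added points $o$ and $o'$, on the event that they are distinct and $|A|\leq n$. On that event each cluster is unchanged if the other added point is omitted. Given $S$, the remaining points are Poisson with intensity $\nu'=\nu|_{\M\setminus N(S)}$, and $A$ is also the cluster of $o$ in that process.

Apply \eqref{eq_conc} with $Z=\M$ to both $\nu$ and $\nu'$, and subtract:
\begin{equation}\label{eq_lens}
\nu\{N(A)\cap N(S)\}\lesssim|A|^{1/2}.
\end{equation}
Let $Z$ be the $(3r/2)$-neighborhood of $S$. For $a\in A\cap Z$, the set $B(a,r)\cap N(S)$ contains a ball of radius $r/5$, whose $\nu$-measure is $\gtrsim1$. By (R1) these balls overlap $\lesssim1$ times. So \eqref{eq_lens} gives $|A\cap Z|\lesssim|A|^{1/2}$.

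Applying \eqref{eq_conc} to $\nu'$ and this $Z$, and adding \eqref{eq_lens}, we get $\nu\{N(A)\cap Z\}\lesssim|A|^{1/2}$. If $\dist(a,S)\leq2r$, then $B(a,r)\cap Z$ contains a ball of radius $r/5$. The same overlap argument finishes the proof.
\end{proof}

Let $H_V(r)$ be the number of sample points that belong to an $r$-cluster of size at least $V$ and lie within $2r$ of another such cluster. Large clusters can merge only $n/V$ times as $r$ grows, and the next lemma turns this into a bound on contacts.

\begin{lem}\label{lm_int}
For a sample of size $n-3$ and $\log^3n\leq V\leq n$,
\[
\int_{r_0}^{r_1}E\{H_V(r)\}\,\frac{dr}r\lesssim\frac nV .
\]
\end{lem}
\begin{proof}
Put $h=\log^{-2}n$, and call a cluster \emph{large} if it has at least $c_0V$ points, where $c_0$ is a small constant. Call a sample point $a$ \emph{exposed} if it belongs to a large $r$-cluster and another large $r$-cluster $S'$ satisfies $(1+h)r<\dist(a,S')\leq3r$. Let $H'(r)$ count the exposed points. We write $E_j$ for expectation with sample size $j$.

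\emph{Deleting points.} In a regular sample, let $a$ be counted by $H_V(r)$, with other cluster $S$. Delete the $k\leq C\log^2n$ points of $S$ in $B(a,(1+h)r)$. Every cluster of what remains of $S$ meets $B(a,3r)$. By the packing fact one of them is large, so $a$ is now exposed. The deleted points lay in $B(a,(1+h)r)\setminus B(a,r)$, which has $\mu$-measure at most $Chr^d\leq C/n$. Summing over the possible sets of deleted indices gives
\[
E_{n-3}\{H_V(r)\}\leq1+\sum_{k\leq C\log^2n}\frac{C^k}{k!}E_{n-3-k}\{H'(r)\}.
\]
So it suffices to prove the bound for $H'$, uniformly in the sample size $j\in[n/2,n]$.

\emph{Counting mergers.} Call an ordered pair $(z,y)$ of sample points a \emph{merger} if $\|z-y\|\leq r_1$ and $z,y$ lie in different large components of the graph of pairs at distance strictly less than $\|z-y\|$. Each such edge joins two large clusters into one, so there are almost surely at most $Cn/V$ mergers. In a sample of size $j+5$, let $J$ count the tuples $(u_1,\ldots,u_4,z,y)$ of distinct points such that $(z,y)$ is a merger and all $u_i$ lie in $B(z,5r_1)$. By (R1),
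\[
E_{j+5}(J)\lesssim n/V .
\]

\emph{Adding points.} Take a regular sample of size $j$, a level $r\in[r_0,r_1]$ that is not an interpoint distance, and an exposed point $a$ with its cluster $S'$. Follow a minimizing geodesic from $a$ toward its nearest point in $S'$. Stop at the first point $b$ with $\dist(b,S')=(1+h)r$, and divide this arc into four equal parts. Place $u_1,\ldots,u_4$ within $hr/4$ of the far ends of the four parts. They are joined to $a$ by steps shorter than $r$, and they are more than $r$ from $S'$.

Let $\Gamma=\{z\in B(b,0.9r):\dist(z,S')=r\}$. In normal coordinates at $b$, take the segment of length $r/2$ from $b$ toward its nearest point in $S'$. Each translate of it by a vector of length at most $hr/2$ starts more than $r$ from $S'$ and ends less than $r$ from $S'$, so it meets $\Gamma$. By projection, $\Gamma$ has $(d-1)$-dimensional measure at least $c(hr)^{d-1}$. Hence $\sum_{y\in S'}\sigma_{y,r}(\Gamma)\gtrsim r^{d-1}$.

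If $z\in\Gamma$, $y\in S'$ and $\|z-y\|=r$, then $(z,y)$ is a merger in the sample enlarged by $u_1,\ldots,u_4,z$. Indeed, the component of $y$ is $S'$, and that of $z$ contains the cluster of $a$. By (R1), a given tuple arises from $\lesssim1$ points $a$. Exchangeability and polar coordinates for $z$ about $y$ now give
\[
E_{j+5}(J)\gtrsim n^5\int_{r_0}^{r_1}r^{4d}\,r^{d-1}E_j\{H'(r);\text{ regular}\}\,dr\gtrsim\int_{r_0}^{r_1}E_j\{H'(r);\text{ regular}\}\frac{dr}r .
\]
Irregular samples contribute negligibly, and the lemma follows.
\end{proof}

\subsection{Near Ties}

Fix $\delta\in[1/n,1/2]$. A \emph{$\delta$-tree} is a tree on four sample points whose longest edge has length $r\leq r_1$ and whose other two edges have length at least $(1-\delta)r$. A \emph{$\delta$-tie} consists of a level $r\leq r_1$, three distinct sample points $x_1,x_2,x_3$, and an $r$-cluster $S$ of $\X\setminus\{x_1,x_2,x_3\}$, such that
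\begin{itemize}
\item $x_1,x_2,x_3$ belong to one $r$-cluster of $\X\setminus S$;
\item $\min_i\dist(x_i,S)\geq(1-\delta)r$ and $\max_i\dist(x_i,S)=r$.
\end{itemize}

\begin{lem}\label{lm_tie}
The probability that $\X$ contains a $\delta$-tree or a $\delta$-tie is $\lesssim n\delta^2$.
\end{lem}
\begin{proof}
The expected number of $\delta$-trees is at most $Cn^4r_1^d(\delta r_1^d)^2\lesssim n\delta^2$.

For ties, condition on the other $n-3$ points $\mathcal Y$. Use polar coordinates for the point that attains the maximum, about its nearest point $y\in S$. The expected number of ties is at most $Cn^3\int_0^{r_1}E\{I(r)\}\,dr$, where
\[
I(r)=\sum_S\sum_{y\in S}\iiint\mathbf 1\{(r,x_1,x_2,x_3,S)\text{ is a tie}\}\,\sigma_{y,r}(dx_1)\,\mu(dx_2)\,\mu(dx_3)
\]
and $S$ ranges over the $r$-clusters of $\mathcal Y$. Always $I(r)\leq Cnr^{d-1}$. So for each $r$ we may assume that $\mathcal Y$ is regular and, if $r\geq r_0$, that it satisfies Lemma~\ref{lm_akn}.

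Cover $\M$ by balls of radius $r$ with $r$-separated centers. Let $Q(r)$ count the quadruples $(S,B^1,B^2,B^3)$, with each $B^i$ in the cover, for which some $x_i\in B^i$ form a tie with $S$ at level $r$. By (R1), each ball has $\sum_y\sigma_{y,r}$-measure $\lesssim r^{d-1}$, and its part where $(1-\delta)r\leq\dist(\cdot,S)\leq r$ has $\mu$-measure $\lesssim\delta r^d$. Hence
\begin{equation}\label{eq_I}
I(r)\lesssim\delta^2r^{3d-1}Q(r).
\end{equation}

Consider a tie. Removing $x_1,x_2,x_3$ from their common cluster leaves some $r$-clusters of $\mathcal Y$ other than $S$, which we call \emph{pieces}. Let $V$ be the power of two with
\[
V\leq\min(|S|,\text{ size of the largest piece})<2V,
\]
and let $V=1$ if there is no piece. Say that two objects are \emph{adjacent} if they are within distance $r$. At the price of a factor $6$ in $Q(r)$, relabel the points so that $x_1$ is adjacent to the largest piece, if there is one, and each later point is adjacent either to an earlier point or to a piece adjacent to an earlier point.

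Fix $V$. There are at most $Cn$ choices for $B^1$, since $x_1$ is adjacent to $S$. If $V\geq2$, there are at most $CH_V(r)$ choices, since $x_1$ is adjacent both to $S$ and to the largest piece. Given $B^1$, the packing fact leaves at most $C$ choices for $S$.

Next fix the balls before $B^i$, where $i\in\{2,3\}$. If $x_i$ is adjacent to an earlier point, there are at most $C$ choices for $B^i$. Otherwise there are at most $C$ choices for the connecting piece $A$, and $x_i$ is adjacent to both $A$ and $S$. The smaller of these two clusters has fewer than $2V$ points, and $x_i$ is adjacent to one of its points that lies within $2r$ of the other cluster. By Lemma~\ref{lm_akn}, or by (R3) if $r<r_0$, there are $\lesssim V^{1/2}$ choices for $B^i$.

Summing over powers of two, and using (R3) again, we obtain
\[
Q(r)\lesssim n+\mathbf 1\{r\geq r_0\}\sum_{\log^3n\leq V\leq n}VH_V(r).
\]
By \eqref{eq_I} and Lemma~\ref{lm_int}, the expected number of ties is
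\[
\lesssim\delta^2\Big\{n\int_0^{r_1}(nr^d)^3\frac{dr}r+\sum_VV\cdot\frac nV\Big\}\lesssim n\delta^2.\qedhere
\]
\end{proof}

A \emph{cactus} is a multigraph, not necessarily connected, in which every edge lies on at most one cycle. Cycles of length two are allowed.

\begin{lem}\label{lm_cac}
Suppose that $\X$ has no $\delta$-tree and no $\delta$-tie, and that its interpoint distances up to $r_1$ are distinct. Let $(1-\delta)r_+\leq r_-<r_+\leq r_1$. Form the multigraph on the $r_-$-clusters that has one edge for each pair of points in different clusters at distance at most $r_+$. Then this multigraph is a cactus.
\end{lem}
\begin{proof}
Add the edges in increasing order of length. Suppose that $e$, of length $r$, is the first to destroy the cactus property. Its ends were already connected, and not by a path of bridges. So a path between them enters and leaves some cycle at different vertices. Choose one edge on each of the two arcs of that cycle between these vertices. Deleting these two edges and $e$ splits the component into exactly two connected parts.

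Thus an $r$-cluster of $\X$ is the disjoint union of two sets, each connected at level $r$, with exactly three pairs at distance at most $r$ between them. These three distances lie in $[(1-\delta)r,r]$. The three pairs form a bipartite graph that is not a tree, so one pair is disjoint from the other two. Those two share at most one endpoint. Hence on one side the three endpoints $x_1,x_2,x_3$ are distinct. Together with the other side as $S$, they form a $\delta$-tie, a contradiction.
\end{proof}

\subsection{Completion of the Proof}

Put $\delta=14\log n/\bar\alpha$. Some two sample points are within distance $n^{-2}$ with probability at most $Cn^{2-2d}\leq Cn^{-2}$. By Lemma~\ref{lm_tie}, outside an event of probability $\lesssim n/\bar\alpha^2$, the sample is regular, satisfies the hypotheses of Lemma~\ref{lm_cac}, and has no such pair. We work with such a sample and an arbitrary $\alpha\geq\bar\alpha$.

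For $s>0$, let $\mathbb K_s$ be the matrix with entries $\exp\{-T_\alpha(x,y)/s^\alpha\}$. A change of variables shows that $\int_0^\infty(1-e^{-T/s^\alpha})2s\,ds=\gamma_\alpha T^{2/\alpha}$, where $0<\gamma_\alpha<\infty$ because $\alpha>2$. So for a unit vector $v$ with $\sum_xv_x=0$,
\begin{equation}\label{eq_int}
-\gamma_\alpha\sum_{x,y}v_xv_yF_\alpha(x,y)^2=\int_0^\infty v^\top\mathbb K_sv\;2s\,ds .
\end{equation}

Given $s$, put $r_\pm=sn^{\pm7/\alpha}$, so that $r_-\geq(1-\delta)r_+$. Define a modified path cost $T'$ on $\X$: pairs at distance at most $r_-$ cost nothing, pairs at distance more than $r_+$ are forbidden, and every other pair costs the $\alpha$-th power of its distance.

If $r_+>r_1$, then $r_->r_1/2$, and $T'=0$ by (R2). Otherwise $T'$ is the path metric of a weighted cactus, by Lemma~\ref{lm_cac}. On each component it is a sum, over the bridges and cycles, of metrics that embed in $\ell^1$. Since $e^{-\|x-y\|_1}$ is a positive definite kernel, the matrix $\exp(-T'/s^\alpha)$ is positive semidefinite in both cases. Its entries between different components are zero.

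By (A3) and (R2), in both cases
\[
\min(T',r_+^\alpha)\leq T_\alpha\leq T'+nr_-^\alpha .
\]
Hence the entries of $\mathbb K_s$ and $\exp(-T'/s^\alpha)$ differ by at most $\max(n^{-6},e^{-n^7})=n^{-6}$. It follows that $v^\top\mathbb K_sv\geq-n^{-5}$ for every $s$.

For $s\leq n^{-2}/2$, the off-diagonal entries of $\mathbb K_s$ are at most $\exp(-2^\alpha)$, so $v^\top\mathbb K_sv\geq\frac12$. For $s\geq1$, we use $\sum_xv_x=0$ and $T_\alpha\leq nr_1^\alpha$ to get $|v^\top\mathbb K_sv|\leq n^2(r_1/s)^\alpha$. This range contributes at most $n^{-5}$ in absolute value to \eqref{eq_int}. Altogether, the right side of \eqref{eq_int} is at least
\[
\tfrac18n^{-4}-2n^{-5}>0 .
\]
By \eqref{eq_sch}, $F_\alpha$ is Euclidean. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aizenman, M. and Grimmett, G. (1991). Strict monotonicity for critical points in percolation and ferromagnetic models. \emph{J. Stat. Phys.} 63.

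Aizenman, M., Kesten, H. and Newman, C. M. (1987). Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. \emph{Comm. Math. Phys.} 111.

Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. \emph{Proc. FOCS}.

Chatterjee, S. and Sen, S. (2017). Minimal spanning trees and Stein's method. \emph{Ann. Appl. Probab.} 27.

Chazal, F., Ferraris, L., Groisman, P., Jonckheere, M., Pascal, F. and Sapienza, F. (2023). Choosing the parameter of the Fermat distance: navigating geometry and noise. arXiv:2311.18663.

Chen, Y., L\'opez, E., Havlin, S. and Stanley, H. E. (2006). Universal behavior of optimal paths in weighted networks with general disorder. \emph{Phys. Rev. Lett.} 96.

Chu, T., Miller, G. and Sheehy, D. (2020). Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph. \emph{Proc. SODA}.

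Dewan, V. and Muirhead, S. (2023). Upper bounds on the one-arm exponent for dependent percolation models. \emph{Probab. Theory Related Fields} 185.

Deza, M. and Laurent, M. (1997). \emph{Geometry of Cuts and Metrics}. Springer.

Deza, M. and Maehara, H. (1990). Metric transforms and Euclidean embeddings. \emph{Trans. Amer. Math. Soc.} 317.

Faver, T., Kochalski, K., Murugan, M., Verheggen, H., Wesson, E. and Weston, A. (2014). Roundness properties of ultrametric spaces. \emph{Glasg. Math. J.} 56.

Groisman, P., Jonckheere, M. and Sapienza, F. (2022). Nonhomogeneous Euclidean first-passage percolation and distance learning. \emph{Bernoulli} 28.

Howard, C. D. and Newman, C. M. (1997). Euclidean models of first-passage percolation. \emph{Probab. Theory Related Fields} 108.

Hutchcroft, T. (2020). Locality of the critical probability for transitive graphs of exponential growth. \emph{Ann. Probab.} 48.

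Hwang, S. J., Damelin, S. B. and Hero, A. O. (2016). Shortest path through random points. \emph{Ann. Appl. Probab.} 26.

Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Li, H. and Weston, A. (2010). Strict $p$-negative type of a metric space. \emph{Positivity} 14.

Lingoes, J. C. (1971). Some boundary conditions for a monotone analysis of symmetric matrices. \emph{Psychometrika} 36.

Little, A., McKenzie, D. and Murphy, J. M. (2022). Balancing geometry and density: path distances on high-dimensional data. \emph{SIAM J. Math. Data Sci.} 4.

Meester, R. and Roy, R. (1996). \emph{Continuum Percolation}. Cambridge University Press.

S\'anchez, S. (2012). On the supremal $p$-negative type of finite metric spaces. \emph{J. Math. Anal. Appl.} 389.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44.

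Tan, R. and Zang, Y. (2026). High-dimensional semi-supervised classification via the Fermat distance. arXiv:2604.23573.

Venet, N. (2016). Nonexistence of fractional Brownian fields indexed by cylinders. arXiv:1612.05983.

\endgroup
\end{document}
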